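# Online Regression with Partial Information: A Direct Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit online regression in which each example is seen through one of $K$ observation functions. Ito et al. (AISTATS 2018) proved that a full-information learner with regret $O(T^q)$ yields regret $O(K^{\frac{1-q}{3-2q}}T^{\frac{2-q}{3-2q}})$ in this model. Their proof relies on the minimax regret theorem for adversarial bandits. We prove the same bound from first principles, by summing one inequality between two fractions. The proof uses no bandit theorem, convex conjugate, Bregman divergence or Taylor expansion. We also show that the same inequality gives the stronger bound $O(\sqrt{KT}+K^{1-q}T^q)$.

## 1 Introduction

**Motivation** When measurements are expensive, a learner must decide what to measure before it predicts. Ito et al. [10] model this decision as the choice of one function from a family $\mathcal F$ of size $K$. Their main result [10, Theorem 1 and Corollary 2] is that regret $O(T^q)$ under full information implies regret
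$$O\big(K^{\frac{1-q}{3-2q}}\,T^{\frac{2-q}{3-2q}}\big)$$
under partial information.

Their proof has two layers. The first is a short reduction, which builds a multi-armed bandit (MAB) instance from hypothetical runs of the full-information learner. The second, which is cited and contains most of the work, is the theorem that an MAB instance with $n$ rounds admits regret $O(\sqrt{Kn})$ [4]. The familiar exponential-weights bound [6] cannot replace this theorem, because it introduces a power of $\log K$.

**Contributions** Sec. 3 replaces both layers by one telescoping sum. The sampling probabilities come from maximizing a rational function of one real variable. To see how much the maximum grows after an update, we evaluate the new function at the old maximizer. Only one term changes, so it suffices to subtract two fractions.

This proves the result under the assumptions of [10], for all $K$, $T$ and $q\in[0,1]$, with explicit constants and no logarithmic loss. The simplification concerns the complete proof, including the bandit theorem that [10] imports. Their conditional reduction alone already takes only a few lines, and we do not claim to shorten it; see Sec. 3.5.

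Sec. 4, which is not needed for the main result, applies the same inequality to a second algorithm. For $q=1/2$, it improves the regret from $O(K^{1/4}T^{3/4})$ to $O(\sqrt{KT})$.

**Related work** Algorithm 1 combines the block scheme of [10] with the sampling rule known as Poly-INF or Tsallis-INF [4, 5]. Our contribution is its analysis. The bandit bound $\sqrt{8Kn}$ for this rule is known, and is obtained through mirror descent in [5] and [8, Theorem 5.7].

The simplest analyses of the rule that we know are the following. Abernethy et al. [1] decompose the regret into Bregman divergences and bound the Hessian of a convex conjugate. Zimmert and Seldin [13] compare constrained and unconstrained conjugates, and our reuse of the old maximizer is an elementary counterpart of that comparison. Lee and Orabona [11] avoid conjugates by using the regret analysis of follow-the-regularized-leader, Bregman divergences and Taylor's theorem. The last two papers also prove guarantees for stochastic losses, which we do not address.

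Our potential is a known object: it is the Lagrangian dual form of $\min_{\mathbf p}\{\mathbf p^\top\mathbf s-2\sum_i\sqrt{p_i}\}$ over the simplex. It contains the barrier function of Batson et al. [7], which Allen-Zhu et al. [3] connected with this regularizer. The proof needs neither fact.

Sec. 4 uses devices from the literature on combining learners. Singla et al. [12] randomly discard feedback so that each learner is trained at a constant rate. Agarwal et al. [2] compensate rarely selected learners at doubling thresholds. Foster et al. [9] achieve such compensation without logarithmic factors by biasing Tsallis-INF, and also reduce weighted regression to unweighted regression. Algorithm 2 adapts these ideas to the present problem.

## 2 Problem setting

We are given observation functions $\mathcal F=\{f_1,\dots,f_K\}$ from $\mathbb R^d$ to $\mathbb R^k$, a set $\mathcal H$ of hypotheses from $\mathbb R^k$ to $\mathbb R$, and a loss function $\ell$. An arbitrary sequence $(\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T)$ is fixed in advance. In round $t$, the learner selects some $f\in\mathcal F$, sees only $f(\mathbf x_t)$, predicts $\hat y_t$, and is then told $y_t$.

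**Regret.** The quantity to be bounded is the expectation, over the learner's randomness, of
$$R_T=\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{f\in\mathcal F,\,h\in\mathcal H}\sum_{t=1}^T\ell(h(f(\mathbf x_t)),y_t).$$
In the proofs, we fix arbitrary $j\in[K]$ and $h\in\mathcal H$, and write
$$\ell_t=\ell(\hat y_t,y_t),\qquad \ell_t^*=\ell(h(f_j(\mathbf x_t)),y_t).$$
It then suffices to bound $\mathbf E[\sum_t(\ell_t-\ell_t^*)]$.

## 3 Algorithm for finite $\mathcal F$

Sec. 3.1 states the assumption on $\mathcal H$, and Sec. 3.2 derives the inequality on which everything rests. The algorithm and its regret bound follow in Secs. 3.3 and 3.4. Sec. 3.5 compares the statement with that of [10].

### 3.1 Online learning algorithm

As in [10], we have a possibly randomized online algorithm $\mathcal A$ with regret bound $\alpha\ge0$. That is, for every $\tau$, every fixed input $(\mathbf z_1,y_1),\dots,(\mathbf z_\tau,y_\tau)$ and every $h\in\mathcal H$, its predictions satisfy
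$$\mathbf E\Big[\sum_{t=1}^\tau\ell(\hat y_t,y_t)\Big]\le\sum_{t=1}^\tau\ell(h(\mathbf z_t),y_t)+\alpha(\tau).\tag{1}$$
The losses of the hypotheses and of $\mathcal A$ lie in $[0,1]$. This is the normalization under which [10] passes the losses of $\mathcal A$ to an MAB algorithm. Nothing else is assumed about $\ell$.

### 3.2 Potential function

For a vector of *scores* $\mathbf s\in\mathbb R^K$, define
$$\Phi(\mathbf s)=\max_{\lambda<\min_i s_i}\Big\{\lambda-\sum_{i=1}^K\frac1{s_i-\lambda}\Big\}.$$
The expression in braces tends to $-\infty$ at both ends of the interval, so it has a maximizer $\lambda$. Put $u_i=s_i-\lambda>0$ and $p_i=1/u_i^2$. The derivative at the maximizer is $1-\sum_ip_i=0$, so $\mathbf p=\mathbf p(\mathbf s)$ is a probability vector. Moreover,
$$\Phi(\mathbf 0)\ge-2\sqrt K,\qquad \Phi(\mathbf s)\le \lambda\le\min_i s_i,\qquad \sum_ip_iu_i=\sum_i\sqrt{p_i}\le\sqrt K.\tag{2}$$
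These follow, respectively, by trying the value $-\sqrt K$, from the definition, and from the Cauchy–Schwarz inequality.

Now let $\mathbf s'$ be obtained by adding $a/p_i=au_i^2$ to one score $s_i$, where $a\ge0$. The old $\lambda$ is still admissible, and only the $i$-th fraction changes. Hence
$$\Phi(\mathbf s')-\Phi(\mathbf s)\ \ge\ \frac1{u_i}-\frac1{u_i+au_i^2}\ =\ \frac a{1+au_i}\ \ge\ a-a^2u_i.\tag{3}$$

### 3.3 Algorithm

Let $T=n\tau$, and cut the rounds into $n$ consecutive blocks of length $\tau$.

> **Algorithm 1** (input: $\mathcal A$, $\tau$, and $\eta>0$)
>
> Set $\mathbf s=\mathbf 0$. For each block $b=1,\dots,n$:
>
> 1. Draw $i$ from $\mathbf p=\mathbf p(\mathbf s)$.
> 2. Throughout the block, observe with $f_i$ and predict with a fresh copy of $\mathcal A$. Let $L_b\in[0,1]$ be the average loss in the block.
> 3. Add $\eta L_b/p_i$ to $s_i$.

### 3.4 Regret bound of Algorithm 1

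**Theorem 1.** *With $\eta=\sqrt{2/n}$, Algorithm 1 satisfies*
$$\mathbf E[R_T]\le\frac T\tau\,\alpha(\tau)+\sqrt{8KT\tau}.$$

**Corollary 2.** *Suppose that $\alpha(\tau)\le C\tau^q$ with $q\in[0,1]$. Then, for all $K$ and $T$, one can achieve*
$$\mathbf E[R_T]\le(2C+4)\,K^{\frac{1-q}{3-2q}}\,T^{\frac{2-q}{3-2q}}.$$

*Proof of Theorem 1.* We bound the expected final score $\mathbf E[s_j]$ from both sides. Summing (3) over the blocks with $a=\eta L_b\le\eta$, taking expectations and using (2), we get
$$\mathbf E[s_j]\ \ge\ \mathbf E[\Phi(\mathbf s)]\ \ge\ -2\sqrt K+\frac\eta\tau\,\mathbf E\Big[\sum_t\ell_t\Big]-n\eta^2\sqrt K.$$

In block $b$, the score $s_j$ changes only if $j$ is drawn. This has probability $p_j$ given the past, and the increase is then $\eta L_b/p_j$. The expected increase is therefore $\eta\,\mathbf E[L_b\mid\text{past},\ j\text{ is drawn}]$. Under this conditioning, a fresh copy of $\mathcal A$ runs on a fixed input, so (1) applies. Summing over the blocks gives
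$$\mathbf E[s_j]\ \le\ \frac\eta\tau\Big(\sum_t\ell_t^*+n\,\alpha(\tau)\Big).$$

Comparing the two bounds, we obtain
$$\mathbf E\Big[\sum_t(\ell_t-\ell_t^*)\Big]\le n\,\alpha(\tau)+\tau\sqrt K\Big(\frac2\eta+n\eta\Big)=\frac T\tau\,\alpha(\tau)+\sqrt{8KT\tau}.\qquad\square$$

*Proof of Corollary 2.* For $T<K$, the trivial bound $R_T\le T$ suffices. Otherwise, put $\theta=(T/K)^{1/(3-2q)}\in[1,T]$ and $\tau=\lfloor\theta\rfloor\ge\theta/2$. Run Algorithm 1 on the complete blocks, and use $\mathcal A$ with any observation function on the remaining rounds. These rounds cost at most $\tau\le\sqrt{KT\theta}$. Thus $\mathbf E[R_T]\le2CT\theta^{q-1}+4\sqrt{KT\theta}$, and both $T\theta^{q-1}$ and $\sqrt{KT\theta}$ equal $K^{\frac{1-q}{3-2q}}T^{\frac{2-q}{3-2q}}$. $\square$

This completes the proof of the main result.

### 3.5 Regret bound for other bandit algorithms

Theorem 1 of [10] is stated for an unspecified MAB algorithm $\mathcal B$ with an assumed regret bound $\beta$. It reads
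$$\mathbf E[R_T]\le n\,\alpha(\tau)+\tau\beta(n).\tag{4}$$
Our Theorem 1 proves (4) with $\beta(n)=\sqrt{8Kn}$, without that assumption.

No other $\beta$ gives more than a constant-factor improvement. Indeed, for $K\ge2$, every MAB algorithm has worst-case expected regret at least $\frac1{20}\min\{\sqrt{Kn},n\}$ [6, Theorem 5.1]. Since also $R_T\le\tau n$, Algorithm 1 satisfies $\mathbf E[R_T]\le n\alpha(\tau)+57\tau\beta(n)$ for every achievable $\beta$ at once.

For completeness, we recall the argument of [10] for the exact form (4), in which $\mathcal B$ selects the index in each block and receives $L_b$ as feedback. Draw all the random bits of $\mathcal A$ in advance. This fixes the average loss $L_{i,b}$ that block $b$ would have under $f_i$. The assumption on $\mathcal B$ gives $\mathbf E[\sum_t\ell_t]\le\tau\mathbf E[\sum_bL_{j,b}]+\tau\beta(n)$, and (1) bounds the first term on the right by $\sum_t\ell_t^*+n\alpha(\tau)$.

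## 4 Algorithm without blocks

We now use (3) to obtain a better rate. Suppose that $\alpha(\tau)\le C\tau^q$ for all $\tau$, where $C\ge1$ and $q\in[1/2,1]$. A smaller exponent can be replaced by $1/2$.

### 4.1 Algorithm

Each index $i$ has a training list $D_i$, which receives each example with probability $1/r_i^2$. When $p_i$ becomes too small to sustain this rate, we restart the list at a lower rate and compensate $i$ by lowering its score.

> **Algorithm 2** (input: $\mathcal A$ and $\eta>0$)
>
> Set $s_i=0$, $r_i=\sqrt K$ and $D_i=\emptyset$ for all $i$. For each round $t=1,\dots,T$:
>
> 1. While some $i$ has $p_i(\mathbf s)<1/r_i^2$, *reset* it: subtract $r_i/2$ from $s_i$, then double $r_i$ and empty $D_i$.
> 2. Draw $i$ from $\mathbf p=\mathbf p(\mathbf s)$. Feed $D_i$ and then $f_i(\mathbf x_t)$ to a fresh copy of $\mathcal A$. Output its last prediction and observe $y_t$.
> 3. With probability $1/(r_i^2p_i)$, append $(f_i(\mathbf x_t),y_t)$ to $D_i$.
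> 4. Add $\eta\ell_t/p_i$ to $s_i$.

### 4.2 Regret bound of Algorithm 2

**Theorem 3.** *With $\eta=K^{q-1/2}/(4CT^q)$, Algorithm 2 satisfies $\mathbf E[R_T]\le19\,CK^{1-q}T^q$.*

*Proof.* We may assume $T\ge K$. A reset of $i$ occurs only when $u_i>r_i$. The old $\lambda$ therefore remains admissible, and $\Phi$ drops by at most
$$\frac1{u_i-r_i/2}-\frac1{u_i}\le\frac1{r_i}.$$
Each $r_i$ starts at $\sqrt K$ and doubles, so all resets together lower $\Phi$ by at most $2\sqrt K$. By (3), Step 4 never lowers $\Phi$. Hence $s_i\ge\lambda\ge\Phi(\mathbf s)\ge-4\sqrt K$ throughout. This shows that Step 1 terminates. It also gives $u_i\le s_i+4\sqrt K$, so by induction on $t$ all the random variables below are bounded. Summing (3) as before, we get
$$\mathbf E[s_j]\ge-4\sqrt K+\eta\,\mathbf E\Big[\sum_t\ell_t\Big]-T\eta^2\sqrt K.\tag{5}$$

For the upper bound, let $m_t=\mathbf E[\ell_t\mid\text{past},\ j\text{ is drawn}]$, and let $\rho_t$ be the value of $r_j$ after Step 1 of round $t$. The resets subtract $(\rho_T-\sqrt K)/2$ from $s_j$ in total, so
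$$\mathbf E[s_j]=\eta\,\mathbf E\Big[\sum_tm_t\Big]-\frac{\mathbf E[\rho_T]-\sqrt K}2.\tag{6}$$

Let $V=\{\sqrt K,2\sqrt K,\dots,\rho_T\}$ be the set of values taken by $r_j$. Let $J_r$ be the set of rounds in which $\rho_t=r$ and $D_j$ is extended. Each prediction uses fresh random bits. Therefore, for every outcome, $\sum_{t\in J_r}m_t$ equals the expected loss of $\mathcal A$ on the list $(f_j(\mathbf x_t),y_t)_{t\in J_r}$, regarded as a fixed input. Given the past, round $t$ extends $D_j$ with probability $1/\rho_t^2$. Together with (1), this yields
$$\mathbf E\Big[\sum_t(m_t-\ell_t^*)\Big]=\mathbf E\Big[\sum_{r\in V}r^2\sum_{t\in J_r}(m_t-\ell_t^*)\Big]\le C\,\mathbf E\Big[\sum_{r\in V}r^2|J_r|^q\Big].$$

We have $\mathbf E[|J_r|]=\sum_t\mathrm{Prob}[\rho_t=r]/r^2\le\mathrm{Prob}[r\in V]\,T/r^2$. Jensen's inequality, conditionally on $r\in V$, now gives
$$\mathbf E\Big[\sum_t(m_t-\ell_t^*)\Big]\le CT^q\,\mathbf E\Big[\sum_{r\in V}r^{2-2q}\Big]\le CT^qK^{1/2-q}\,\mathbf E\Big[\sum_{r\in V}r\Big]\le\frac{\mathbf E[\rho_T]}{2\eta},$$
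where we used $r\ge\sqrt K$, $q\ge1/2$ and $\sum_{r\in V}r\le2\rho_T$.

Substituting into (6) gives $\mathbf E[s_j]\le\eta\sum_t\ell_t^*+\sqrt K/2$. Comparing this with (5), we conclude that
$$\mathbf E\Big[\sum_t(\ell_t-\ell_t^*)\Big]\le\frac{9\sqrt K}{2\eta}+\eta T\sqrt K=18\,CK^{1-q}T^q+\frac{K^qT^{1-q}}{4C}\le19\,CK^{1-q}T^q.\qquad\square$$

In particular, whenever $\alpha(\tau)=O(\sqrt\tau)$, the regret is $O(\sqrt{KT})$. This is the order of the worst-case lower bound in [10, Theorem 3].

## References

[1] J. Abernethy, C. Lee, and A. Tewari. Fighting bandits with a new kind of smoothness. In *NIPS*, 2015.

[2] A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire. Corralling a band of bandit algorithms. In *COLT*, 2017.

[3] Z. Allen-Zhu, Z. Liao, and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. In *STOC*, 2015.

[4] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

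[5] J.-Y. Audibert, S. Bubeck, and G. Lugosi. Minimax policies for combinatorial prediction games. In *COLT*, 2011.

[6] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[7] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6):1704–1721, 2012.

[8] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1):1–122, 2012.

[9] D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. In *NeurIPS*, 2020. arXiv:2107.05745.

[10] S. Ito, D. Hatano, H. Sumita, A. Yabe, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Online regression with partial information: Generalization and linear projection. In *AISTATS*, PMLR 84:1599–1607, 2018.

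[11] W.-C. Lee and F. Orabona. A best-of-both-worlds proof for Tsallis-INF without Fenchel conjugates. arXiv:2511.11211, 2025.

[12] A. Singla, H. Hassani, and A. Krause. Learning to use learners' advice. arXiv:1702.04825, 2017.

[13] J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22(28):1–49, 2021.
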